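# A Two-Thirds Law for Contrasting Signal and Noise in Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

REF Complexity (Teng et al., 2023) judges a training procedure by two numbers: the loss $R$ it leaves on the true labels, and the fraction $T$ of the loss it removes on random labels. We determine, up to constant factors, how large the test error of a linear least-squares classifier can be, given upper bounds on these numbers. For gradient descent with stepsize at most half the inverse top eigenvalue of the sample covariance, and for $T$ above order $1/n$, the worst case is
$$R+T+\big(T/\log(e/R)\big)^{2/3}.$$
The lower bound uses bounded inputs and noiseless linear labels. The upper bound holds with high probability for every distribution with bounded labels, at all training times simultaneously. Among bounds linear in $R$, the best exponent of $T$ is therefore $2/3$. For ridge regression iterated $q$ times it is $2q/(3q-1)$. Finally, when $R$ is small compared with $T$, even the entire training loss landscape does not help: every valid bound computed from it is of the same order on some problem whose test error is zero.

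## 1. Introduction

A basic goal in the study of generalization is to assess a trained model without holding out data. One appealing method is to train twice, once on the true labels and once on random labels. A procedure that fits the former well and the latter poorly seems unlikely to have succeeded by memorization.

Teng et al. (2023) turn this idea into a generalization measure, REF Complexity, and report a strong correlation with test accuracy. For gradient descent (GD) in linear regression, their Theorem 4.7 bounds the excess risk by a term *linear* in REF Complexity plus a vanishing remainder. It assumes independent sub-Gaussian whitened coordinates, conditions on the spectrum, and a target of bounded norm. The whole error of learning the signal goes into the remainder, which the two training runs do not measure. This leaves a question: how much do the two runs certify by themselves?

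We answer this question for least squares. Let $R$ be the training loss left on the true labels and $T$ the fraction of the loss removed on random labels. For GD with a small enough stepsize, binary labels and $T\gtrsim 1/n$, we show that
$$\text{worst-case test error}\;\asymp\;R+T+\left(\frac{T}{\log(e/R)}\right)^{2/3}.\tag{1}$$
So the two runs do certify generalization, whatever the input distribution, but the linear rate cannot be kept. For example, GD can have $R\le n^{-10}$ and $T\le n^{-1/2}$ and still misclassify a fraction of order $n^{-1/3}(\log n)^{-2/3}$ of the population.

The reason is that true labels can drive memorization faster than random labels. In our example, early progress on a majority group creates large residuals on a minority group. These residuals later disappear from the training loss, but by then they have accumulated in features private to individual examples.

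Our contributions are the following.

1. We construct noiseless linear problems with bounded inputs that attain (1), at every sufficiently large training horizon (Theorem 4.1).
2. We prove the matching upper bound for all distributions with bounded labels (Theorem 4.2). Both bounds extend to iterated ridge regression, whose exponent decreases from $1$ towards $2/3$ with the number of iterations (Corollary 4.4).
3. When $R$ is a small part of (1), we show that no valid bound computed from the training loss landscape improves on (1), even if it is only asked to do so on problems with zero test error (Theorem 4.5).
4. For noisy labels and a bounded regression function, we bound the capped estimation error with an explicit signal term and no assumption on the inputs (Theorem 4.6).

## 2. Related Work

**Fitting random labels.** The randomization test was popularized by Zhang et al. (2021), and Arora et al. (2019) relate fitting speed to the spectrum of the Gram matrix. Garg et al. (2021) obtain guarantees by adding randomly labeled fresh inputs. Wainwright (2025) refits on randomly signed residuals to bound the error at the training inputs. The closest works are Teng et al. (2023) and the signal–noise decomposition of Teng et al. (2022). To our knowledge, the optimal bound in terms of $R$ and $T$ had not been identified.

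**Data-dependent bounds for linear models.** Bounds based on empirical eigenvalues (Bartlett et al., 2005; Raskutti et al., 2014) and optimistic rates (Srebro et al., 2010) use bounds on the inputs or on the norm of a predictor. Our Proposition 4.3 uses one eigenvalue and the norm of the dual coefficients. These coefficients also appear in the leave-one-out bound of Jaakkola & Haussler (1999), and in the risk estimator that Jacot et al. (2020) analyze under a Gaussianity assumption. Truncation is standard in distribution-free regression (Györfi et al., 2002; Mourtada et al., 2021).

**Gradient descent and ridge regression.** Under distributional assumptions, the risk of GD is at most a constant times that of ridge regression (Ali et al., 2019; Wu et al., 2026). Our separation concerns what their training losses certify, so it is consistent with those results. Patil et al. (2024) show that one estimator, generalized cross-validation, is inconsistent for GD although it is consistent for ridge regression.

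**Limits of generalization measures.** Gastpar et al. (2024) prove obstructions to uniformly tight bounds in overparameterized settings. Theorem 4.5 treats a narrower family of bounds and finds the exact order of their looseness for standard algorithms. The idea that a minority group is memorized through example-specific features is from Sagawa et al. (2020). Our example makes this happen while random labels are barely fitted.

## 3. Preliminaries

### 3.1. Basic Notations

**Data Distribution.** The dataset $\mathcal D=\{(x_i,y_i)\}_{i\in[n]}$ is drawn i.i.d. from a distribution $\mathcal P$ on $\mathbb R^d\times\mathbb R$, with $d$ arbitrary. Let $X$ have rows $x_i^\top$, let $Y=(y_i)_{i\in[n]}$, and let $K=XX^\top$. We write $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue, taken to be zero when $k$ exceeds the size of the matrix. We call $\mathcal P$ *clean* if $\|x\|\le1$ and $y=x^\top\theta^*\in\{\pm1\}$ almost surely, for some $\theta^*$.

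**Loss.** The training loss, the capped test loss and the test error are
$$\mathcal L_n(\theta)=\tfrac1n\|Y-X\theta\|^2,\qquad \bar{\mathcal L}(\theta)=\mathbb E\min\{1,(y-x^\top\theta)^2\},\qquad \operatorname{err}(\theta)=\mathbb P(y\,x^\top\theta\le0).$$
For labels in $\{\pm1\}$ we have $\operatorname{err}\le\bar{\mathcal L}$. We prove lower bounds for $\operatorname{err}$ and upper bounds for $\bar{\mathcal L}$. Some cap is necessary for arbitrary distributions, because a rare unseen input can have arbitrarily large squared loss.

**Algorithm.** Both algorithms start from $\theta_0=0$ and have a *horizon* $s>0$.

- *GD* runs $t$ steps of $\theta_{j+1}=\theta_j+\frac\eta nX^\top(Y-X\theta_j)$, and $s=\eta t$. We always require $\eta\|K\|\le n/2$. In the lower bounds we take $\eta\le1/2$, which ensures this for clean distributions.
- *$q$-fold ridge regression* runs $q$ steps of $\theta_{j+1}=\arg\min_\theta\{\mathcal L_n(\theta)+\frac qs\|\theta-\theta_j\|^2\}$. Ordinary ridge regression is the case $q=1$.

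Both are spectral filters (Bauer et al., 2007). With $A=\frac snK$, the output satisfies
$$\hat\theta=\tfrac snX^\top h(A)Y,\qquad Y-X\hat\theta=\varphi(A)Y,\qquad h(u)=\frac{1-\varphi(u)}u,\quad h(0)=1.\tag{2}$$
The table gives $\varphi$, together with two functions used in our results.

| Algorithm | $\varphi(u)$ | $\Lambda(\rho)$ | $\omega(\tau)$ |
|---|---|---|---|
| GD | $(1-u/t)^t$, for $0\le u\le t/2$ | $\log(e/\rho)$ | $(\tau/\log(e/\tau))^{2/3}$ |
| $q$-fold ridge | $(1+u/q)^{-q}$, for $u\ge0$ | $\rho^{-1/(2q)}$ | $\tau^{2q/(3q-1)}$ |

We set $\Lambda(0)=\infty$ and $\omega(0)=0$. When $q$ appears in a constant, read $q=1$ for GD.

Bernoulli's inequality and $1+u\le e^u$ give $1-u\le\varphi(u)\le1/(1+u)$. Since $\varphi>0$, it follows that
$$\frac u{1+u}\le1-\varphi(u)^2\le\min\{1,2u\},\qquad 0\le h(u)\le\frac2{1+u}.\tag{3}$$
Also, $\varphi(u)\le e^{-u}$ for GD and $\varphi(u)\le(q/u)^q$ for $q$-fold ridge. Hence, for $\rho\in(0,1]$,
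$$\varphi(u)^2\le\rho\quad\text{whenever }u\ge q\Lambda(\rho).\tag{4}$$

### 3.2. REF Complexity

Let $\xi\in\{\pm1\}^n$ be uniformly random labels. The loss left on the true labels and the fraction removed on random labels are
$$R=\tfrac1n\|\varphi(A)Y\|^2,\qquad T=1-\tfrac1n\mathbb E_\xi\|\varphi(A)\xi\|^2=\tfrac1n\operatorname{tr}\big(I-\varphi(A)^2\big).$$
For clean distributions, with $\xi$ as the noise dataset, the theoretical and practical versions of REF Complexity are
$$\mathcal T_n^\alpha=\frac T{1-R},\qquad\mathcal T_n^\beta=\frac R{1-T}.$$
When $R,T\le1/2$, these are within a factor of two of $T$ and $R$ respectively. We therefore work with $(R,T)$ and with the function
$$\Phi(\rho,\tau)=\rho+\tau+\big(\tau/\Lambda(\rho)\big)^{2/3},$$
which is nondecreasing in each argument on $[0,1]^2$.

## 4. The Limits of Bounding Generalization via REF Complexity

Section 4.1 gives the lower bound and Section 4.2 shows that it is sharp. Section 4.3 extends the obstruction to other measures, and Section 4.4 considers noisy labels.

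### 4.1. Lower Bound under Noiseless Linear Regimes

**Theorem 4.1 (Lower bound).** *Consider GD with $\eta\le1/2$, or $q$-fold ridge. There are $c,C>0$, depending only on $q$, with the following property. Let $\rho,\tau\in(0,1]$ and $n\ge C/\tau$. For every sufficiently large horizon $s$, there is a clean distribution under which, with probability at least $0.99$,*
$$R\le\rho,\qquad T\le\tau,\qquad\operatorname{err}(\hat\theta)\ge c\,\Phi(\rho,\tau).$$

The example has two shared features and a minority group of mass $p$. Each minority example also has a private feature, which gives $A$ an eigenvalue $a$. The exponent comes from three estimates.

1. The labels lie in an invariant plane on which $A$ has eigenvalues of order $\Lambda(\rho)$. Thus $R\le\rho$.
2. The private features contribute at most order $pa$ to $T$.
3. On the true labels, they contribute order $a/(\Lambda(\rho)\sqrt p)$ to each minority training margin. A fresh minority example does not receive this contribution.

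Taking $a\asymp\Lambda(\rho)\sqrt p$ makes fresh minority examples misclassified, at a cost of only $\Lambda(\rho)p^{3/2}$ in $T$. The full proof is in Appendix A.

**About the assumptions.** The distribution depends on $n,\rho,\tau$ and $s$. Its whitened coordinates are not independent, and $\|\theta^*\|$ is not uniformly bounded. It therefore does not contradict Theorem 4.7 of Teng et al. (2023). It shows what happens to that theorem when the assumptions on the distribution are replaced by the observed fit to the signal.

### 4.2. Upper Bound under Arbitrary Distributions

**Theorem 4.2 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $\mathcal P$ be any distribution with $|y|\le1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\bar{\mathcal L}(\hat\theta)\le C\left(\Phi(R,T)+\frac{\log(2/\delta)}n\right).$$
*This holds simultaneously for GD with every $t$ and every $\eta\le n/(2\|K\|)$, and for $q$-fold ridge with every $q$ and $s$.*

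The bound involves no dimension, input norm or parameter norm. Since it is simultaneous, the horizon may be chosen after looking at the two loss curves. It follows from an inequality valid for every predictor in the span of the data.

**Proposition 4.3 (One eigenvalue suffices).** *There is an absolute constant $C$ such that, for any $\mathcal P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\alpha\in\mathbb R^n$ and all integers $k\ge1$ satisfy*
$$\bar{\mathcal L}(X^\top\alpha)\le C\left(\mathcal L_n(X^\top\alpha)+\frac{\lambda_k(K)^2\|\alpha\|^2+k+\log(2/\delta)}n\right).$$

The noise run controls the eigenvalue, the signal run controls $\|\alpha\|$, and optimizing $k$ gives $\Phi$. The proofs are in Appendix B. Together, the two theorems identify the best dependence on $T$.

**Corollary 4.4 (Optimal exponent).** *Theorem 4.2 remains true with $R+\omega(T)$ in place of $\Phi(R,T)$. Conversely, fix an algorithm as in Theorem 4.1, a constant $C'$, a sequence $\psi(n)\to0$, and a nondecreasing function $\tilde\omega\ge0$ with $\tilde\omega(\tau)=o(\omega(\tau))$ as $\tau\to0$. Then for some $n$, horizon and clean distribution, with probability at least $0.99$,*
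$$\operatorname{err}(\hat\theta)>C'R+\tilde\omega(T)+\psi(n).$$

Ridge regression thus admits a bound linear in $T$. Two iterations give the exponent $4/5$, three give $3/4$, and GD gives $2/3$. Informally, a filter that removes residuals faster leaves less evidence in $R$ of how large they once were. The proof is in Appendix C.

### 4.3. Lower Bound for All Landscape Measures

One might hope to do better with more information than two numbers. A *landscape bound* is a measurable, possibly randomized, real function $U$ of the whole map $\theta\mapsto\mathcal L_n(\theta)$. It may also depend on $n$, the algorithm and the horizon. We call it *valid* if $\mathbb P(\operatorname{err}(\hat\theta)\le U)\ge0.9$ for every clean distribution.

The landscape determines $X^\top X$, $X^\top Y$ and $\|Y\|$. Hence it determines $R$ and $T$ at every step, the whole parameter trajectory, all parameter norms, the sharpness of $\mathcal L_n$, and generalized cross-validation. It does not in general determine per-example quantities such as margins or leave-one-out errors.

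**Theorem 4.5 (Landscape bounds).** *In the setting of Theorem 4.1, with $c$ sufficiently small, suppose also that $\rho\le c\,\Phi(\rho,\tau)$, which holds in particular if $\rho\le c\tau$. For every sufficiently large horizon and every valid landscape bound $U$, there is a clean distribution under which, with probability at least $0.88$,*
$$R\le\rho,\qquad T\le\tau,\qquad\operatorname{err}(\hat\theta)=0,\qquad U\ge c\,\Phi(\rho,\tau).$$

Theorem 4.2 supplies a valid landscape bound that is $O(\Phi(\rho,\tau))$ whenever $R\le\rho$ and $T\le\tau$. In this worst-case sense, the two numbers behind REF Complexity are as informative as the entire landscape.

The proof, in Appendix D, reflects the example in sample space. The reflection preserves the landscape but reverses the effect of the private features.

### 4.4. Noisy Labels

**Settings.** Let $y=f^*(x)+\epsilon$ with $|f^*|\le1$, $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\le\sigma^2$. Let $R_{\rm sig}$ be the value of $R$ for the labels $f^*(x_i)$. As in the definition of $\mathcal T_n^\alpha$, this quantity refers to noiseless labels, which need not be observed.

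**Theorem 4.6 (Noisy labels).** *Fix the algorithm and horizon in advance. For GD, assume $\eta\|K\|\le n/2$ almost surely. For $\delta\in(0,1)$, with probability at least $1-\delta$ over $X$,*
$$\mathbb E\big[\min\{1,(x^\top\hat\theta-f^*(x))^2\}\mid X\big]\le C\left(\Phi(R_{\rm sig},T)+\sigma^2T+(1+\sigma^2)\frac{\log(2/\delta)}n\right),$$
*where $x$ is a fresh input and $C$ is absolute.*

The linear noise term of Teng et al. (2023) therefore survives, for the capped loss, with no assumption on the inputs. The exponent $2/3$ comes entirely from the signal. The proof is in Appendix E.

## 5. Conclusion

For linear least squares, contrasting signal and noise gives a distribution-free guarantee, and we have found its exact order for GD and iterated ridge regression. When the signal is well fitted, improving its worst case requires assumptions on the distribution or information beyond the loss landscape. We have not optimized the constants. Our results do not cover cross-entropy, mini-batch training or feature learning, all of which occur in the experiments of Teng et al. (2023).

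# Appendix

## A. Proof of Theorem 4.1

Fix a sufficiently small absolute constant $\varepsilon>0$, and then take $C$ large in terms of $\varepsilon$. Put
$$M=2q\Lambda(\rho),\qquad p=\varepsilon\max\{\tau,(\tau/M)^{2/3}\},\qquad a=10M\sqrt p,\qquad m=1000n^2.$$
Then $p\le\varepsilon$ and $np\ge\varepsilon C$. For a constant $C_q$ depending only on $q$,
$$\Phi(\rho,\tau)\le\rho+C_q\,p.\tag{5}$$

*Proof of Theorem 4.1.* If $\rho\le p/100$, the theorem follows from (5) and Lemma A.1 below, with $\Gamma=\Gamma_-$ and $Q=I$.

If $\rho>p/100$, then by (5) it suffices to obtain error of order $\rho$. Let $s\ge2q\Lambda(\rho/2)$, and let $e_0,\dots,e_m$ be orthonormal. Draw a uniform sign $y$. With probability $1-\rho/4$ set $x=ye_0$. Otherwise set $x=ye_J/\sqrt s$, with $J$ uniform on $[m]$. This distribution is clean.

Since $n\rho\ge\varepsilon C/100$, Chebyshev's inequality shows that with probability at least $0.99$, at most $n\rho/2$ examples are of the second type. The matrix $A$ has one block for each type. The first block has rank one, and its labels form an eigenvector with eigenvalue at least $s/2$. The second block has trace at most one. By (3) and (4),
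$$R\le\rho/2+\rho/2,\qquad T\le3/n\le\tau.$$
The prediction is zero on every unseen $e_J$, so $\operatorname{err}(\hat\theta)\ge(\rho/4)(1-n/m)\ge\rho/8$. ∎

**The main construction.** Let
$$\Gamma_\pm=\begin{pmatrix}2&\pm1\\\pm1&2\end{pmatrix},$$
and let $\mathcal B_\pm$ be the Frobenius ball of radius $1/20$ around $\Gamma_\pm$ in the space of symmetric matrices. For $\Gamma\in\mathcal B_-\cup\mathcal B_+$, let $g_0,g_1$ be the columns of $\Gamma^{1/2}$. Draw $z\in\mathbb R^2\times\mathbb R^m$ as
$$z=\begin{cases}\Big(\sqrt{\tfrac M{s(1-p)}}\,g_0,\ 0\Big)&\text{with probability }1-p\quad\text{(majority)},\\[4pt]\Big(\sqrt{\tfrac M{sp}}\,g_1,\ \sqrt{\tfrac{an}s}\,e_J\Big)&\text{with probability }p\quad\text{(minority)},\end{cases}$$
where $J$ is uniform on $[m]$. For an orthogonal matrix $Q$, let $\mathcal P_{\Gamma,Q}$ be the law of $(x,y)=(yQz,y)$, where $y$ is an independent uniform sign.

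Let $n_0$ and $n_1$ be the majority and minority counts in the sample. Let $E$ be the event that $|n_1-np|\le\varepsilon np$ and that the minority examples have distinct indices $J$. This event does not involve $\Gamma$ or $Q$. By Chebyshev's inequality and a union bound,
$$\mathbb P(E^c)\le\frac1{\varepsilon^2np}+\frac{n^2}{2m}\le0.01.$$

**Lemma A.1.** *Suppose $\rho\le p/100$ and $s\ge4M/p+an$. Then $\mathcal P_{\Gamma,Q}$ is clean. On $E$ we have $R\le\rho$ and $T\le\tau$. Moreover, on $E$, $\operatorname{err}(\hat\theta)\ge p/2$ if $\Gamma\in\mathcal B_-$, and $\operatorname{err}(\hat\theta)=0$ if $\Gamma\in\mathcal B_+$.*

*Proof.* The condition on $s$ gives $\|z\|\le1$. Since $g_0$ and $g_1$ are linearly independent, some vector supported on the first two coordinates has inner product one with every $z$. So the distribution is clean.

Let $Z$ have rows $z_i^\top$. Then
$$\mathcal L_n(\theta)=\tfrac1n\|\mathbf 1-ZQ^\top\theta\|^2.\tag{6}$$
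Both algorithms commute with rotations of the inputs. We may therefore take $Q=I$ and replace $(X,Y)$ by $(Z,\mathbf 1)$. This changes neither $R$, $T$ nor the margins $yx^\top\hat\theta$. Work on $E$.

*The spectrum.* Let $b_0,b_1\in\mathbb R^n$ be the indicator vectors of the two groups, normalized to unit length. Their span is invariant under $A=\frac snZZ^\top$. In the basis $(b_0,b_1)$, the restriction of $A$ is $MG$, where
$$G=G(\Gamma)=W\Gamma W+10\sqrt p\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad W=\operatorname{diag}\left(\sqrt{\tfrac{n_0}{n(1-p)}},\sqrt{\tfrac{n_1}{np}}\right).\tag{7}$$
On the orthogonal complement, $A$ is zero on vectors supported on the majority, and is $a$ times the identity on vectors supported on the minority.

For small $\varepsilon$ and $\Gamma\in\mathcal B_\pm$, we have $\|G-\Gamma_\pm\|\le1/10$. The eigenvalues of $\Gamma_\pm$ are $1$ and $3$. Hence $G\succeq0.9I$ and $\|G^{-1}-\Gamma_\pm^{-1}\|\le1/9$.

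*The two training runs.* The vector $\mathbf 1/\sqrt n$ lies in the invariant plane, with coordinates $\nu=(\sqrt{n_0/n},\sqrt{n_1/n})^\top$. Since $0.9M\ge q\Lambda(\rho)$, (4) gives $R=\|\varphi(MG)\nu\|^2\le\rho$. By (3) and the choice of $p$,
$$T\le\frac2n+2p\min\{1,20M\sqrt p\}\le\frac2n+\max\{2\varepsilon,40\varepsilon^{3/2}\}\,\tau\le\tau.$$
The residual vector also lies in the plane, so it is constant on each group. Its entries are at most $\sqrt{n\rho/\min\{n_0,n_1\}}\le1/4$ in absolute value. Thus all training margins lie in $[3/4,5/4]$.

*The private features.* By (2), $\hat\theta=\frac snZ^\top h(A)\mathbf 1$. Every minority entry of $h(A)\mathbf 1$ equals
$$\beta=\frac\kappa M\sqrt{\frac n{n_1}},\qquad\text{where }\kappa=(0,1)\,G^{-1}\big(\nu-\varphi(MG)\nu\big).$$
The vector $\nu-\varphi(MG)\nu$ is within $O(\sqrt\varepsilon)$ of $(1,0)^\top$, and the off-diagonal entry of $\Gamma_\pm^{-1}$ is $\mp1/3$. Therefore
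$$\mp\kappa\ge\tfrac13-\tfrac19-O(\sqrt\varepsilon)\ge\tfrac15.$$
The private coordinate of a minority training example contributes
$$a\beta=10\kappa\sqrt{np/n_1}$$
to its margin. This is at least $3/2$ for $\Gamma\in\mathcal B_-$, and at most $-3/2$ for $\Gamma\in\mathcal B_+$.

*The test error.* A fresh majority example, or a fresh minority example with a previously seen index, has the margin of a training example. It is classified correctly. A minority example with an unseen index has the minority training margin minus $a\beta$. This is at most $-1/4$ for $\mathcal B_-$ and at least $9/4$ for $\mathcal B_+$. Such examples have mass $p(1-n_1/m)\ge p/2$. ∎

## B. Proof of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* Work on the event of Proposition 4.3, which does not depend on the algorithm. Take
$$\alpha=\tfrac snh(A)Y,\qquad k=1+\big\lfloor2nT+n(T/\Lambda(R))^{2/3}\big\rfloor.$$
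Let $u=\lambda_k(A)$. By (3), $ku/(1+u)\le nT<k/2$. Hence $u\le1$ and $u\le2nT/k$. Lemma B.1 now gives
$$\lambda_k(K)^2\|\alpha\|^2=u^2\|h(A)Y\|^2\le\frac{512\,n^3}{k^2}\left(\frac T{\Lambda(R)}\right)^2\le512\,n\left(\frac T{\Lambda(R)}\right)^{2/3}.$$
Since $X^\top\alpha=\hat\theta$ and $\mathcal L_n(\hat\theta)=R$, Proposition 4.3 gives the theorem. ∎

In what follows, the indices $[2n]$ are arranged in $n$ pairs. A *random half* $S$ contains one uniformly chosen index from each pair, independently across pairs.

*Proof of Proposition 4.3.* First fix $2n$ examples, with Gram matrix $\bar K$ and label vector $\bar Y$, and let a random half $S$ be the training set. Put $k_0=\lceil\log(8/\delta)\rceil$.

For $k\ge k_0$, let $P_k$ project onto the top $\min\{8k,2n\}$ eigenvectors of $\bar K$. Let $V_k$ be the span of these eigenvectors and $\bar Y$. It does not depend on $S$. Apply Lemma B.2 to $V_k$ with $r=k$, and apply Lemma B.4. Their conclusions hold for all $k\ge k_0$, except with probability at most $2\sum_{k\ge k_0}e^{-k}\le\delta/2$.

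Suppose they hold. Given $\alpha\in\mathbb R^S$, extend it by zero to $\bar\alpha\in\mathbb R^{2n}$. The residual of $X^\top\alpha$ on all $2n$ examples is
$$\zeta=\bar Y-\bar K\bar\alpha=v-v',\qquad v=\bar Y-P_k\bar K\bar\alpha\in V_k,\qquad v'=(I-P_k)\bar K\bar\alpha.$$
Here $\|v'\|\le\lambda_{8k}(\bar K)\|\alpha\|\le8\lambda_k(K)\|\alpha\|$. Using $\dim V_k\le9k$ and $\|v_S\|^2\le2\|\zeta_S\|^2+2\|v'\|^2$, we obtain
$$\begin{aligned}\sum_{j=1}^{2n}\min\{1,\zeta_j^2\}&\le2\sum_{j=1}^{2n}\min\{1,v_j^2\}+2\|v'\|^2\\&\le32\big(\|v_S\|^2+19k\big)+2\|v'\|^2\le C_1B(\alpha,k),\end{aligned}\tag{8}$$
where $C_1=4224$ and $B(\alpha,k)=\|Y-K\alpha\|^2+\lambda_k(K)^2\|\alpha\|^2+k$. Note that $B$ depends only on the training half.

Now we symmetrize. Suppose an i.i.d. training sample admits $\alpha$ and $k\ge k_0$ with $n\bar{\mathcal L}(X^\top\alpha)>2C_1B(\alpha,k)$. By continuity $\alpha$ can be taken rational, so such a pair can be selected measurably. On an independent sample of size $n$, the total capped loss of this predictor has mean at least $8$ and variance at most its mean. By Chebyshev's inequality, it exceeds $C_1B(\alpha,k)$ with probability at least $1/2$.

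Swapping the two samples within pairs preserves their joint law. So (8) shows that the training sample admits such a pair with probability at most $\delta$. For $k<k_0$, use the bound at $k_0$ and $\lambda_{k_0}(K)\le\lambda_k(K)$. ∎

**Lemma B.1 (The signal fit controls the coefficients).** *If $\|Y\|^2\le n$, then $\|h(A)Y\|^2\le128\,n/\Lambda(R)^2$.*

*Proof.* If $R=0$, then $Y=0$ because $\varphi>0$. So assume $0<R\le1$.

Let $\chi(u)=e^{-2u}$ for GD and $\chi(u)=(1+u)^{-q}$ for $q$-fold ridge. In both cases $\chi\le\varphi$ on the spectrum of $A$, and $(1+u)\chi(u)$ is nonincreasing. Define $u_0\ge0$ by $\chi(u_0)=\sqrt R$. Then $1+u_0\ge\Lambda(R)/4$.

For $u\ge u_0$ we have $1/(1+u)\le1/(1+u_0)$. For $u\le u_0$, monotonicity gives $1/(1+u)\le\chi(u)/((1+u_0)\sqrt R)$. By (3), every eigenvalue $u$ of $A$ therefore satisfies
$$h(u)^2\le\frac4{(1+u_0)^2}\left(1+\frac{\varphi(u)^2}R\right).$$
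Since $\|\varphi(A)Y\|^2=nR$, we get $\|h(A)Y\|^2\le8n/(1+u_0)^2$. ∎

**Lemma B.2 (A random half controls a subspace).** *Let $V\subseteq\mathbb R^{2n}$ be a fixed subspace of dimension $k$, and let $r>0$. With probability at least $1-e^{-r}$, every $v\in V$ satisfies*
$$\sum_{j=1}^{2n}\min\{1,v_j^2\}\le16\big(\|v_S\|^2+2k+r\big).$$

*Proof.* Use the notation of Lemma B.3, and let $w_0\in\mathbb R^k$. Translating the Gaussian density and applying Jensen's inequality gives
$$\log\int e^{F/4}\,d\mu_S\ge\frac14\int F(w_0+w)\,d\mu_S(w)-w_0^\top(I+H)w_0.$$
For each $j$, at least one of $|z_j^\top(w_0+w)|$ and $|z_j^\top(w_0-w)|$ is at least $|z_j^\top w_0|$. Thus $F(w_0+w)+F(w_0-w)\ge F(w_0)$. Since $\mu_S$ is symmetric, the integral on the right is at least $F(w_0)/2$.

The determinant ratio in Lemma B.3 is at most $4^k\le e^{2k}$. So with probability at least $1-e^{-r}$,
$$F(w_0)\le8\big(w_0^\top Hw_0+\|w_0\|^2+2k+r\big)\qquad\text{for all }w_0\in\mathbb R^k.$$

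Take a matrix whose columns are an orthonormal basis of $V$, and let $z_j^\top$ be $N$ times its $j$-th row. Since $\min\{1,x^2\}\le2(1-e^{-x^2})$, we obtain the claim with an extra term $16\|v\|^2/N^2$. Any $S$ that violates the claim also violates this weaker inequality for all large $N$. There are finitely many $S$, so the extra term can be dropped. ∎

The next proof combines three known ideas: Gaussian smoothing (see Oliveira, 2016), determinantal reweighting (see Dereziński et al., 2022), and the comparison of two sampling rates (Clarkson & Shor, 1989). We use complex Gaussians because their normalizing constant is a determinant, with no square root.

**Lemma B.3 (A determinant inequality).** *Fix $z_1,\dots,z_{2n}\in\mathbb R^k$ and $r>0$. For a random half $S$ and $w\in\mathbb C^k$, put*
$$H=\sum_{j\in S}z_jz_j^\top,\qquad F(w)=\sum_{j=1}^{2n}\big(1-e^{-|z_j^\top w|^2}\big).$$
*Let $\mu_S$ have density $\pi^{-k}\det(I+H)\,e^{-w^*(I+H)w}$ on $\mathbb C^k$. With probability at least $1-e^{-r}$,*
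$$\log\int e^{F/4}\,d\mu_S\le r+\log\frac{\det(I+H)}{\det(I+H/4)}.$$

*Proof.* Let $\gamma$ have density $\pi^{-k}e^{-\|w\|^2}$. By Markov's inequality, it suffices to show that
$$\int e^{F(w)/4}\,\mathbb E_S\big[\det(I+H/4)\,e^{-w^*Hw}\big]\,d\gamma(w)\le1.\tag{9}$$
Fix $w$ and write $f_j=e^{-|z_j^\top w|^2}$. For the $i$-th pair $\{j,j'\}$, put $\ell_i=1-(f_j+f_{j'})/2\in[0,1]$. Then $F/4=\sum_i\ell_i/2$.

Let $\Delta_J\ge0$ be the Gram determinant of $(z_j)_{j\in J}$, with $\Delta_\emptyset=1$. The expansion in principal minors gives $\det(I+H/4)=\sum_{J\subseteq S}4^{-|J|}\Delta_J$. Hence the integrand in (9) equals
$$e^{\sum_i\ell_i/2}\sum_J\Delta_J\prod_{j\in J}\frac{f_j}8\prod_{i\text{ missed by }J}(1-\ell_i),$$
where $J$ ranges over the sets containing at most one index from each pair. For $\ell\in[0,1]$ we have $e^{\ell/2}\le2$ and
$$(1-\ell)e^{\ell/2}\le(1-\ell/2)^2e^{\ell/2}\le1-\ell/2.$$
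So the integrand is at most
$$\sum_J\Delta_J\prod_{j\in J}\frac{f_j}4\prod_{i\text{ missed by }J}\left(1-\frac{\ell_i}2\right).\tag{10}$$

Form $S'$ by keeping each element of $S$ independently with probability $1/2$, and let $H'=\sum_{j\in S'}z_jz_j^\top$. The same expansion shows that (10) equals $\mathbb E_{S'}[\det(I+H')e^{-w^*H'w}]$. Its integral is one, because $\int e^{-w^*H'w}d\gamma=1/\det(I+H')$. ∎

**Lemma B.4 (Eigenvalues of a random half).** *Let $\bar K\succeq0$ be a fixed $2n\times2n$ matrix, and let $K$ be its principal submatrix on a random half. For each integer $k\ge1$, with probability at least $1-e^{-k}$, we have $\lambda_{8k}(\bar K)\le8\lambda_k(K)$.*

*Proof.* We may assume $8k\le2n$. Let $P$ project onto the top $8k$ eigenvectors of $\bar K$, and let $P_S$ be its principal submatrix on $S$. Then $K\succeq\lambda_{8k}(\bar K)P_S$.

The trace of $P_S$ is a sum of $n$ independent terms with total mean $4k$. The squares of their ranges sum to at most $\sum_jP_{jj}^2\le8k$. By Hoeffding's inequality, $\operatorname{tr}P_S\ge2k$ with probability at least $1-e^{-k}$.

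On the other hand, $P_S$ has rank at most $8k$ and eigenvalues in $[0,1]$. Thus $\operatorname{tr}P_S\le k+8k\lambda_k(P_S)$, and on the event above $\lambda_k(P_S)\ge1/8$. ∎

## C. Proof of Corollary 4.4

*Upper bound.* In both cases $T\le C\omega(T)$, so only the last term of $\Phi$ needs attention. For GD, this term is at most $R$ if $R\ge T^{2/3}$. Otherwise $\Lambda(R)\ge\frac23\log(e/T)$, and the term is at most $2\omega(T)$. For $q$-fold ridge,
$$\big(T/\Lambda(R)\big)^{2/3}=R^{1/(3q)}\,\omega(T)^{1-1/(3q)}\le R+\omega(T).$$

*Converse.* Fix $b\in(0,1)$ and put $\rho=b\,\omega(\tau)$. For all sufficiently small $\tau$,
$$\Phi(\rho,\tau)\ge b^{1/3}\omega(\tau).$$
For $q$-fold ridge, this follows from the identity above. For GD, it follows from $\Lambda(\rho)/\log(e/\tau)\to2/3$.

Let $c$ be the constant of Theorem 4.1. Choose $b$ small, then $\tau$ small, then $n$ large, so that $n\ge C/\tau$ and each of $C'\rho$, $\tilde\omega(\tau)$ and $\psi(n)$ is less than $\frac c3b^{1/3}\omega(\tau)$. Theorem 4.1 gives the claim. ∎

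## D. Proof of Theorem 4.5

Use the notation of Appendix A. For small $c$, the assumption $\rho\le c\,\Phi(\rho,\tau)$ and (5) give $\rho\le p/100$ and $p/2\ge c\,\Phi(\rho,\tau)$. Take $s\ge4M/p+an$, so that Lemma A.1 applies.

Consider two experiments, $\mathbb P_-$ and $\mathbb P_+$. In $\mathbb P_\pm$, draw $\Gamma$ uniformly from $\mathcal B_\pm$, draw $Q$ independently from Haar measure, and sample from $\mathcal P_{\Gamma,Q}$. Condition on group memberships and private indices for which $E$ holds. We claim that the two conditional laws of the landscape are within $0.01$ in total variation.

Let $O=2\nu\nu^\top-I$ be the reflection of $\mathbb R^2$ that fixes $\nu$. Using (7), define an affine bijection $\Psi$ of the symmetric $2\times2$ matrices by
$$G(\Psi(\Gamma))=O\,G(\Gamma)\,O.$$
As $\varepsilon\to0$, uniformly over all parameters and all counts allowed by $E$, we have $p\to0$, $W\to I$ and $O\to\operatorname{diag}(1,-1)$. So $\Psi$ converges to the map that negates the off-diagonal entries. This map takes $\mathcal B_-$ isometrically onto $\mathcal B_+$.

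The image under $\Psi$ of the uniform law on $\mathcal B_-$ is uniform on the ellipsoid $\Psi(\mathcal B_-)$. That ellipsoid lies between two balls centered at $\Gamma_+$ whose radii tend to $1/20$. For small $\varepsilon$, we can therefore couple the two draws $\Gamma^-$ and $\Gamma^+$ so that $\Gamma^+=\Psi(\Gamma^-)$ with probability at least $0.99$.

Suppose this equality holds, and let $Z_-$ and $Z_+$ be the corresponding data matrices. Let $\tilde O$ act on $\mathbb R^n$ as $O$ on the span of $b_0,b_1$, and as the identity on its orthogonal complement. Then $\tilde O\mathbf 1=\mathbf 1$. On that complement the Gram matrix does not depend on $\Gamma$, so
$$Z_+Z_+^\top=\tilde OZ_-Z_-^\top\tilde O^\top.$$
Hence $Z_+=\tilde OZ_-Q_0$ for an orthogonal matrix $Q_0$ that does not depend on $Q$. For every $\theta$,
$$\|\mathbf 1-Z_+Q^\top\theta\|^2=\|\mathbf 1-Z_-Q_0Q^\top\theta\|^2.$$
Since $Q_0Q^\top$ has the same law as $Q^\top$, (6) shows that the two landscapes have the same law given $\Gamma^-$ and $\Gamma^+$. This proves the claim.

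Validity of $U$ and Lemma A.1 give $\mathbb P_-(E,\ U\ge p/2)\ge0.9-0.01$. The claim then gives $\mathbb P_+(E,\ U\ge p/2)\ge0.88$. So some fixed $\Gamma\in\mathcal B_+$ and $Q$ attain at least this probability. For that distribution, Lemma A.1 gives $R\le\rho$, $T\le\tau$ and $\operatorname{err}(\hat\theta)=0$ on $E$. ∎

## E. Proof of Theorem 4.6

By (2), $\hat\theta=\hat\theta_{\rm sig}+\hat\theta_{\rm noi}$, where the two parts are trained on the labels $f^*(x_i)$ and $\epsilon_i$. The capped square of a sum is at most twice the sum of the capped squares. Theorem 4.2, applied to the labels $f^*(x)$ with confidence parameter $\delta/2$, bounds the signal part.

For the noise part, put $z=\sqrt{s/n}\,x$, $H=\frac snX^\top X$ and $v(x)=z^\top(I+H)^{-1}z$. By (3),
$$\mathbb E\big[(x^\top\hat\theta_{\rm noi})^2\mid X,x\big]\le\sigma^2z^\top Hh(H)^2z\le4\sigma^2v(x).$$
So the conditional mean of the capped square is at most
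$$\min\{1,4\sigma^2v(x)\}\le(1+4\sigma^2)\frac{v(x)}{1+v(x)}.\tag{11}$$

Fix $2n$ inputs and train on a random half. In Lemma B.3, take $z_j=\sqrt{s/n}\,x_j$. Under $\mu_S$, the variable $z_j^\top w$ is a centered circular complex Gaussian of variance $v(x_j)$. Hence $\int F\,d\mu_S=\sum_jv(x_j)/(1+v(x_j))$.

Since $\log\frac{1+u}{1+u/4}\le\frac{3u}{1+u}$, (3) bounds the logarithm of the determinant ratio by $3nT$. Lemma B.3 and Jensen's inequality give, with probability at least $1-e^{-r}$,
$$\sum_{j=1}^{2n}\frac{v(x_j)}{1+v(x_j)}\le4r+12nT.$$
Take $r=\log(4/\delta)$. The summands lie in $[0,1]$, so the symmetrization step of Proposition 4.3 applies unchanged. With probability at least $1-\delta/2$ over $X$,
$$\mathbb E_x\frac{v(x)}{1+v(x)}\le\frac{8r}n+24T.$$
Combining this with (11) and $T\le\Phi(R_{\rm sig},T)$ proves the theorem. ∎
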